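\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\prob}[1]{\mathrm{Pr}\left(#1\right)}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\id}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\acc}{\widetilde{\mathrm{acc}}}

\title{Why Does Equal Opportunity Undo Data Bias? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness constraints can repair the damage done by biased training data. Blum \& Stangl \cite{BS} proved that, under i.i.d.~label noise and two inequalities on the parameters, the most accurate equal opportunity classifier on data with under-representation and label bias is the Bayes optimal classifier of the unbiased data. Sharma \& Deshpande \cite{SD} extended this to Massart noise and to robust hypotheses on arbitrary distributions. Their proofs use Lagrange duality and a case analysis on the unknown multiplier.

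We derive both extensions, in a few lines each, from one elementary identity: on equal opportunity classifiers, biased accuracy is a group-weighted cost-sensitive accuracy with the \emph{same} cost ratio in both groups. The argument needs neither duality nor equal base rates, and for robust hypotheses it gives a weaker condition on the bias, which is sharp. We also show that the robust theorem is false if read literally. Our statement adopts two conventions from its original proof and excludes one extreme parameter range, and we show by counterexample that none of the three can be dropped.
\end{abstract}

\section{Introduction}

Adding a constraint to a learning problem cannot improve accuracy on the training distribution. When that distribution misrepresents one group, however, a fairness constraint can improve accuracy on the true population. Blum \& Stangl \cite{BS} made this precise for equal opportunity \cite{HPS}. In their model, some examples from an underprivileged group are dropped, and some of its remaining positives are mislabeled. If the true labels have i.i.d.~noise and two inequalities hold, then the best fair classifier on the biased data is exactly the true Bayes optimal classifier.

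Sharma \& Deshpande \cite{SD} showed that the phenomenon is much more general. Their main recovery result comes in two forms, one for Massart noise (their Theorem 5) and one for a fair and robust hypothesis on an arbitrary distribution (their Theorem 10).\footnote{Numbering refers to the arXiv version of \cite{SD}.} They write the biased regression function as a linear fractional transformation of the true one, and use a minimax theorem to obtain an optimal Lagrange multiplier. For each theorem, a three-step analysis then goes through the possible positions of this multiplier.

We instead compare the target classifier directly with each fair competitor. Data bias changes how much a true positive is worth in each group. A fair classifier has the same true positive rate in both groups, so only the average of the two values matters. We may therefore reassign these values, keeping their average, to make them proportional to the costs of a false positive. Both groups then have the same explicit ratio $\kappa$ of value to cost, and it remains only to check that the target stays optimal when this ratio moves from $1$ to $\kappa$. No multiplier has to be located, and no description of optimal fair classifiers is needed. The paper is organized as follows.
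\begin{itemize}
\item Section \ref{sec:prelim} sets up the bias model and states the identity (Proposition \ref{prop:identity}).
\item Section \ref{sec:massart} gives recovery under Massart noise (Theorem \ref{thm:massart}) and the converse for i.i.d.~noise (Theorem \ref{thm:converse}).
\item Section \ref{sec:robust} gives recovery of robust hypotheses (Theorem \ref{thm:robust}). It also shows that our condition is sharp and that our amendments to the statement in \cite{SD} are needed (Propositions \ref{prop:sharp} \& \ref{prop:needed}).
\end{itemize}
The complete proofs of the three theorems are in Appendices \ref{app:identity}--\ref{app:robust} and use no outside result. We do not treat the results of \cite{SD} on demographic parity, reject options, or time-varying bias.

\section{Related Work}

The closest works are \cite{BS,SD}. The bias model, the recovery inequalities \eqref{eq:massart}, and the use of the two constant classifiers to show their tightness are due to Blum \& Stangl, whose proof repeatedly modifies a fair classifier to improve it. The Massart and robust theorems and the notion of robustness are due to Sharma \& Deshpande. Both papers use the fact that the bias preserves equal opportunity. Maity et al.~\cite{MMYS} showed that a fairness constraint cancels the part of a subpopulation shift that is orthogonal to it, and characterized recovery by a normal cone condition on a convex set of risk profiles. Our averaging step is an explicit cancellation of this kind, in a model that also has label flips.

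The other ingredients are standard. They are the pointwise comparison with the Bayes classifier \cite{DGL}, the correspondence between cost ratios and thresholds \cite{Elkan}, and the view of label noise as a change of costs \cite{NDRT}. Lagrangian reductions of fair classification to cost-sensitive classification appear in \cite{MW,ABDLW,CDHOP}. In that language, our identity corresponds to the one multiplier at which the two thresholds in Proposition 4 of \cite{SD} coincide. What we add is the observation that this single explicit choice settles both theorems. A complementary line of work changes the learning objective or the constraint to correct for label noise \cite{WLL}, noisy sensitive attributes \cite{LZMV}, or shifted group proportions \cite{AA}.

\section{Data Bias Model \& Fair Classification} \label{sec:prelim}

Let $(X,A,Y)$ have distribution $D$, where the feature $X$ lies in a discrete set, $A\in\{0,1\}$ is the group, and $Y\in\{0,1\}$ is the label. Both groups contain positives with nonzero probability. All probabilities and expectations are taken under $D$. Write
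\[
\eta(x,a)=\prob{Y=1\mid X=x,A=a}, \qquad r=\prob{A=0\mid Y=1}.
\]
In \cite{BS,SD} the two groups have equal base rates, and then $r=\prob{A=0}$ is their parameter $r$. We do not need that assumption.

A classifier is a function $h(x,a)\in\{0,1\}$, and we identify classifiers that agree almost surely. It is \emph{fair} if it satisfies equal opportunity, that is, if $\prob{h(X,A)=1\mid Y=1,A=a}$ does not depend on $a$. We omit the arguments $(X,A)$ inside expectations.

\subsection{Under-Representation and Label Bias}

Fix $\beta_p,\beta_n\in(0,1]$ and $\nu\in[0,1)$. The model of \cite{BS} leaves group $1$ alone. In group $0$, it keeps each positive with probability $\beta_p$ and each negative with probability $\beta_n$, and then relabels each kept positive as negative with probability $\nu$. If $Z>0$ is the overall probability of being kept, the biased distribution $\tilde D$ is given by
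\begin{equation} \label{eq:model}
\begin{aligned}
Z\tilde D(x,1,y)&=D(x,1,y),\\
Z\tilde D(x,0,1)&=\beta_p(1-\nu)\,D(x,0,1),\\
Z\tilde D(x,0,0)&=\beta_n\,D(x,0,0)+\beta_p\nu\,D(x,0,1).
\end{aligned}
\end{equation}
Let $\acc(h)$ be the accuracy of $h$ on $\tilde D$. We say that $h^*$ is \emph{recovered} in a class $\mathcal H$ if it is the unique maximizer of $\acc$ among the members of $\mathcal H$ that are fair on $\tilde D$. This is the conclusion $\tilde h_{EO}\equiv h^*$ of \cite{SD}.

\subsection{Accuracy of Fair Classifiers on Biased Data} \label{subsec:identity}

Set $w_0=\beta_n$, $w_1=1$, and
\[
u=1-r+r\beta_p(1-2\nu),\qquad v=1-r+r\beta_n,\qquad \kappa=\frac uv,\qquad \varphi(t)=\kappa t-(1-t).
\]
Thus $\varphi(\eta)$ is the expected gain from predicting $1$ when a true positive earns $\kappa$ and a false positive costs $1$.

\begin{proposition} \label{prop:identity}
A classifier is fair on $\tilde D$ if and only if it is fair on $D$. For any two fair classifiers $h^*$ and $h$,
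\begin{equation} \label{eq:identity}
Z\bigl(\acc(h^*)-\acc(h)\bigr)=\E{w_A\,(h^*-h)\,\varphi(\eta)}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:identity}.

\section{Recovering the Bayes Optimal Classifier under Massart Label Noise} \label{sec:massart}

\subsection{The Recovery Theorem and Its Converse}

Let $0\le\delta<1/2$. The distribution $D$ has \emph{Massart noise} at most $\delta$ \cite{MN} if its Bayes optimal classifier $h^*$ satisfies $\eta\ge1-\delta$ wherever $h^*=1$ and $\eta\le\delta$ wherever $h^*=0$. The noise is \emph{i.i.d.} if both bounds are equalities.

\begin{theorem}[Theorem 5 of \cite{SD}] \label{thm:massart}
Let $D$ have Massart noise at most $\delta$, and let its Bayes optimal classifier $h^*$ be fair. If
\begin{equation} \label{eq:massart}
\begin{aligned}
(1-r)(1-2\delta)+r\bigl((1-\delta)\beta_p(1-2\nu)-\delta\beta_n\bigr)&>0 \quad\text{and}\\
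(1-r)(1-2\delta)+r\bigl((1-\delta)\beta_n-\delta\beta_p(1-2\nu)\bigr)&>0,
\end{aligned}
\end{equation}
then $h^*$ is recovered in the class of all classifiers.
\end{theorem}

\begin{theorem}[converse; Theorem 6 of \cite{SD}] \label{thm:converse}
Let $D$ have i.i.d.~noise $\delta$, and let $h^*$ be nonconstant. If $h^*$ is recovered in the class of all classifiers, then \eqref{eq:massart} holds.
\end{theorem}

Both proofs are in Appendix \ref{app:massart}. For constant $h^*$, only one of the two inequalities plays a role.

\begin{remark}
Fairness of $h^*$ is asserted in the setup of \cite{SD} and used in their proof. We list it as a hypothesis because, under Massart noise, it does not follow from their assumptions of equal base rates and equal acceptance rates. For example, give each group two equally likely points, with $\eta=0.9,0.1$ in one group and $\eta=0.8,0.2$ in the other. The true positive rates of $h^*$ are then $0.9$ and $0.8$. Nothing is lost, since by Proposition \ref{prop:identity} an unfair $h^*$ is never recovered.
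\end{remark}

\subsection{Proof Sketch}

The inequalities \eqref{eq:massart} say exactly that $\varphi(\delta)<0<\varphi(1-\delta)$. So the integrand in \eqref{eq:identity} is positive wherever $h$ differs from $h^*$. For the converse, take $h$ to be constant.

\section{Recovering a Robust Hypothesis for Arbitrary Data Distributions} \label{sec:robust}

\subsection{The Recovery Theorem} \label{subsec:robust}

Now let $D$ be arbitrary, and let $h^*$ be the most accurate member of a class $\mathcal H$. Fix $0\le\epsilon<1$. Call a triple $(P,Q,R)$ \emph{admissible} if $|P-1|,|Q|,|R|\le\epsilon$ and $P\ge QR$.

\begin{definition}[\cite{SD}, in the form stated in their Appendix A.6]
The classifier $h^*$ is \emph{$\epsilon$-robust} if, for all admissible triples $(P_a,Q_a,R_a)$, $a\in\{0,1\}$, it is the unique maximizer over $\mathcal H$ of
\[
\E{h\,(2\eta'-1)},\qquad\text{where}\quad \eta'(x,a)=\frac{P_a\,\eta(x,a)+Q_a}{R_a\,\eta(x,a)+1}.
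\]
\end{definition}

Call $\mathcal H$ \emph{group-wise} if the rules for the two groups can be chosen independently. That is, $\mathcal H=\{h: h(\cdot,0)\in\mathcal H_0,\ h(\cdot,1)\in\mathcal H_1\}$ for two arbitrary classes $\mathcal H_0,\mathcal H_1$. This is the setting of \cite{BS}. It is also used in Step 3 of the proof of Theorem 10 in \cite{SD}, which optimizes over each group separately.

\begin{theorem}[Theorem 10 of \cite{SD}, amended and sharpened] \label{thm:robust}
Let $\mathcal H$ be group-wise, and let $h^*\in\mathcal H$ be fair and $\epsilon$-robust. Suppose that $\min\{\epsilon,\nu,r\}\le1/2$ and
\begin{equation} \label{eq:robust}
\begin{gathered}
(1-\epsilon)\beta_n\le\beta_p\le(1+\epsilon)\beta_n,\\
r\bigl((1-\nu)\beta_p-(1-\epsilon)\beta_n\bigr)+\epsilon(1-r)\ge0,\\
r\bigl((1+\epsilon)\beta_n-(1-\nu)\beta_p\bigr)+\epsilon(1-r)\ge0.
\end{gathered}
\end{equation}
Then $h^*$ is recovered in $\mathcal H$. More generally, these assumptions on the parameters can be replaced by their consequence
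\begin{equation} \label{eq:sharp}
|\kappa-1|\le2\epsilon(\kappa+2).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:robust}. It applies robustness to a single affine perturbation, chosen so that $2\eta'-1$ is a positive multiple of $\varphi(\eta)$. Unlike \eqref{eq:robust}, condition \eqref{eq:sharp} does not require $\beta_p/\beta_n$ to be close to $1$.

\subsection{Sharpness \& Necessity of the Assumptions} \label{subsec:needed}

The results of this subsection are not used to prove the theorems above. The first shows that \eqref{eq:sharp} cannot be weakened.

\begin{proposition} \label{prop:sharp}
Let $0<\epsilon\le3/5$, and let $r,\beta_p,\beta_n,\nu$ violate \eqref{eq:sharp}. Then there are a distribution with equal base rates and this value of $r$, a group-wise class, and a fair $\epsilon$-robust member of it that is not recovered.
\end{proposition}

Theorem \ref{thm:robust} differs from the literal wording of Section 6 of \cite{SD} in three ways. That section allows any class $\mathcal H$, and it puts no bound on $\epsilon$. It also describes $\eta'$ as a regression function, although the appendix there drops the resulting restriction $0\le\eta'\le1$. Each of these readings makes the statement false.

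\begin{proposition} \label{prop:needed}
Even with equal base rates, \eqref{eq:robust} no longer guarantees recovery if any one of the following changes is made to Theorem \ref{thm:robust}:
\begin{enumerate}
\item[(i)] $\mathcal H$ is not required to be group-wise;
\item[(ii)] $\epsilon$, $\nu$ and $r$ may all exceed $1/2$;
\item[(iii)] robustness is required only for those $\eta'$ that take values in $[0,1]$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:sharp} already covers setting (ii). In the other two settings, our argument gives the following.

\begin{proposition} \label{prop:survives}
Let $h^*\in\mathcal H$ be fair.
\begin{enumerate}
\item[(a)] Let $\mathcal H$ be any class and let $h^*$ be $\epsilon$-robust. If some $k>0$ makes each of $|k-1|$, $|k\beta_n-1|$ and $|k(u+v)-2|$ at most $2\epsilon$, then $h^*$ is recovered.
\item[(b)] Let $\mathcal H$ be group-wise and let $h^*$ be robust in the weaker sense (iii). If \eqref{eq:robust} holds and $\kappa\ge1-2\epsilon$, then $h^*$ is recovered. The bound on $\kappa$ follows from \eqref{eq:robust} when $\beta_p\le\beta_n$.
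\end{enumerate}
\end{proposition}

All three propositions are proved in Appendix \ref{app:needed}.

\section{Impact Statement}

These results concern exact fairness at the population level, under a bias that depends only on group and label. They also assume that the classifier to be recovered is itself fair. They explain one mechanism by which a fairness constraint corrects biased data, but they do not certify that it will do so on a given dataset. In particular, Proposition \ref{prop:needed}(i) shows that the guarantee can fail when the rules for the two groups cannot be chosen independently.

\appendix
\section{Proofs}

\subsection{Proof for Section \ref{subsec:identity}} \label{app:identity}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
By \eqref{eq:model}, $\tilde D(\cdot,a,1)$ is a positive multiple of $D(\cdot,a,1)$ for each $a$. So true positive rates, and hence fairness, are the same on $D$ and $\tilde D$.

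Put $b_0=\beta_p(1-2\nu)$, $b_1=1$, and $d=h^*-h$. Changing the prediction at $(x,a)$ from $0$ to $1$ changes $Z\,\acc$ by
\[
Z\tilde D(x,a,1)-Z\tilde D(x,a,0)=b_aD(x,a,1)-w_aD(x,a,0).
\]
Therefore
\begin{equation} \label{eq:raw}
Z\bigl(\acc(h^*)-\acc(h)\bigr)=\E{b_A\,d\,Y}-\E{w_A\,d\,(1-Y)}.
\end{equation}
By fairness, $\E{d\mid Y=1,A=a}$ does not depend on $a$. Given $Y=1$, the means of $b_A$ and $w_A$ are $u$ and $v$. Hence
\begin{equation} \label{eq:average}
\E{b_A\,d\,Y}=u\,\E{d\,Y}\qquad\text{and}\qquad\E{w_A\,d\,Y}=v\,\E{d\,Y}.
\end{equation}
So we may replace $b_A$ by $\kappa w_A$ in \eqref{eq:raw}. The right side becomes $\E{w_A\,d\,\varphi(Y)}$, which equals $\E{w_A\,d\,\varphi(\eta)}$ because $\varphi$ is affine.
\end{proof}

\subsection{Proofs for Section \ref{sec:massart}} \label{app:massart}

\begin{proof}[Proof of Theorem \ref{thm:massart}]
The left sides of \eqref{eq:massart} are
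\[
(1-\delta)u-\delta v=v\,\varphi(1-\delta)\qquad\text{and}\qquad(1-\delta)v-\delta u=-v\,\varphi(\delta).
\]
Since $v>0$, condition \eqref{eq:massart} is equivalent to $\varphi(\delta)<0<\varphi(1-\delta)$. The affine function $\varphi$ is then negative on $[0,\delta]$ and positive on $[1-\delta,1]$. Thus $(h^*-h)\varphi(\eta)>0$ wherever $h\ne h^*$. By \eqref{eq:identity}, every fair $h\ne h^*$ has $\acc(h)<\acc(h^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The classifiers $h\equiv0$ and $h\equiv1$ are fair and differ from $h^*$, so \eqref{eq:identity} is positive for both. Its two values are $\varphi(1-\delta)\,\E{w_Ah^*}$ and $-\varphi(\delta)\,\E{w_A(1-h^*)}$. Hence $\varphi(\delta)<0<\varphi(1-\delta)$.
\end{proof}

\subsection{Proof for Section \ref{subsec:robust}} \label{app:robust}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
The first line of \eqref{eq:robust} gives $r|\beta_p-\beta_n|\le\epsilon v$, and the other two say that $r|(1-\nu)\beta_p-\beta_n|\le\epsilon v$. Since
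\begin{equation} \label{eq:split}
u-v=2r\bigl((1-\nu)\beta_p-\beta_n\bigr)-r(\beta_p-\beta_n),
\end{equation}
we get $|\kappa-1|\le3\epsilon$. Also $\kappa\ge-1/2$: this follows from the last bound if $\epsilon\le1/2$, and from $u\ge0$ if $\nu\le1/2$ or $r\le1/2$. So $3\le2(\kappa+2)$, and \eqref{eq:sharp} holds.

Now assume only \eqref{eq:sharp}. Then $\kappa+2>0$, and $s=(\kappa-1)/(2\kappa+4)$ satisfies $|s|\le\epsilon$. The admissible triple $(1+s,s,0)$, used in both groups, gives
\[
2\eta'-1=2(1+s)\eta-(1-2s)=\frac{3}{\kappa+2}\,\varphi(\eta).
\]
By robustness, $h^*$ is the unique maximizer of $\E{h\,\varphi(\eta)}$ over $\mathcal H$.

Take a fair $h\in\mathcal H$ other than $h^*$, and put $\Delta_a=\E{\id{A=a}(h^*-h)\varphi(\eta)}$. Then $\Delta_0+\Delta_1>0$. Each $\Delta_a$ is nonnegative, because the classifier that follows $h$ on group $a$ and $h^*$ on the other group lies in $\mathcal H$. By \eqref{eq:identity},
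\[
Z\bigl(\acc(h^*)-\acc(h)\bigr)=\beta_n\Delta_0+\Delta_1>0. \qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{subsec:needed}} \label{app:needed}

One construction gives all the counterexamples with group-wise classes.

\begin{lemma} \label{lem:counter}
Fix $r,\beta_p,\beta_n,\nu$ and $0<\epsilon\le3/5$, and let $K$ be a compact set of admissible triples. Suppose that $m\in\mathbb R$ and $\sigma\in\{1,-1\}$ satisfy
\[
\sigma(1+\kappa-m)<0\qquad\text{and}\qquad\sigma\bigl(2P-m(1-2Q)\bigr)>0\quad\text{for all }(P,Q,0)\in K.
\]
Then there are a distribution with equal base rates and this value of $r$, a group-wise class, and a fair member $h^*$ that is robust to all triples in $K$ but is not recovered.
\end{lemma}

\begin{proof}
For a function $\psi$ on $T=\{0,\frac13,\frac23,1\}$ and a number $M>0$, define
\[
L_M(\psi)=\sigma\bigl(\psi(1)-\psi(0)+m\psi(0)\bigr)+M\bigl(\psi(1)-3\psi(\tfrac23)+3\psi(\tfrac13)-\psi(0)\bigr).
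\]
The second bracket is a third difference, so it vanishes on affine functions. In particular, $L_M(\varphi)=\sigma(1+\kappa-m)<0$.

For a triple in $K$, let $\psi(t)=2(Pt+Q)/(Rt+1)-1$. If $R=0$, then $L_M(\psi)=\sigma(2P-m(1-2Q))>0$. If $R\ne0$, then $P-QR\ge1-\epsilon-\epsilon^2>0$ gives
\[
\psi'''(t)=\frac{12R^2(P-QR)}{(Rt+1)^4}>0\quad\text{on }[0,1],
\]
so the third difference is positive. The sets of triples with $L_M(\psi)>0$ are thus open in $K$, increase with $M$, and cover $K$. By compactness, they equal $K$ for all large $M$. Fix such an $M$ for which every coefficient in $L_M(\psi)=\sum_{t\in T}c_t\psi(t)$ is nonzero.

Let $\prob{A=0}=r$. Independently of $A$, let $X=t$ with probability $|c_t|/C$, where $C=\sum_t|c_t|$, and let $\eta(t,a)=t$. Put $g(t)=\id{c_t>0}$, $\mathcal H_0=\mathcal H_1=\{g,1-g\}$, and $h^*(t,a)=g(t)$. For every function $\psi$ on $T$ and each group $a$,
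\[
\E{\bigl(h^*-(1-h^*)\bigr)\psi(\eta)\mid A=a}=L_M(\psi)/C.
\]
Hence $h^*$ is the unique maximizer for every choice of triples from $K$. Both $h^*$ and $1-h^*$ are fair. Since $L_M(\varphi)<0$, identity \eqref{eq:identity} gives $\acc(h^*)<\acc(1-h^*)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Apply Lemma \ref{lem:counter} with $K$ the set of all admissible triples. If $\kappa\le1$, the failure of \eqref{eq:sharp} reads $(1+\kappa)(1+2\epsilon)<2-2\epsilon$. In this case take $\sigma=1$ and
\[
\max\{0,1+\kappa\}<m<\frac{2-2\epsilon}{1+2\epsilon}.
\]
If $\kappa>1$, it reads $(1+\kappa)(1-2\epsilon)>2+2\epsilon$, which forces $\epsilon<1/2$. In this case take $\sigma=-1$ and
\[
\frac{2+2\epsilon}{1-2\epsilon}<m<1+\kappa.
\]
In both cases the hypotheses of the lemma follow from $|P-1|,|Q|\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
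(i) Let $A$ be uniform. Independently of $A$, let $X=1,2,3$ with probabilities $\frac12,\frac18,\frac38$, and let $Y=\id{X=1}$. Let $\mathcal H=\{h^*,g\}$, where $h^*$ errs only at $(x,a)=(2,1)$ and $g$ errs only at $(3,0)$. Both have true positive rate $1$ in each group. Take $\epsilon=\nu=\frac1{10}$ and $\beta_p=\beta_n=\frac14$, which satisfy \eqref{eq:robust}. For all admissible triples,
\[
\E{(h^*-g)(2\eta'-1)}=\frac{3(1-2Q_0)-(1-2Q_1)}{16}\ge\frac{2-8\epsilon}{16}>0,
\]
so $h^*$ is $\epsilon$-robust. But under-representation hides three quarters of the errors of $g$:
\[
Z\bigl(\acc(h^*)-\acc(g)\bigr)=\frac{3}{16}\beta_n-\frac1{16}=-\frac1{64}.
\]

For (ii) and (iii), take $r=0.99$, $\beta_n=1/2$, $\beta_p=(1+\epsilon)/2$, and $\nu=2\epsilon/(1+\epsilon)$. Then $(1-\nu)\beta_p=(1-\epsilon)\beta_n$, so \eqref{eq:robust} holds, and $\kappa=1-\frac{297}{101}\epsilon$.

(ii) With $\epsilon=3/5$ we have $|\kappa-1|>1.7$ and $2\epsilon(\kappa+2)<1.5$. So Proposition \ref{prop:sharp} applies.

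(iii) With $\epsilon=1/10$ we have $0<1+\kappa<2-2\epsilon$. Apply Lemma \ref{lem:counter} with $\sigma=1$, with $1+\kappa<m<2-2\epsilon$, and with $K$ the set of admissible triples having $Q\ge0$. In the resulting distribution each group contains a point with $\eta=0$, at which $\eta'=Q_a$. So every $\eta'$ with values in $[0,1]$ comes from triples in $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:survives}]
(a) By \eqref{eq:raw} and \eqref{eq:average}, every fair $h$ satisfies
\[
Z\bigl(\acc(h^*)-\acc(h)\bigr)=\E{(h^*-h)\bigl((u+v)\eta-w_A\bigr)}.
\]
The triples $\bigl(k(u+v)/2,\ (1-kw_a)/2,\ 0\bigr)$ are admissible and give $2\eta'-1=k\bigl((u+v)\eta-w_A\bigr)$. By robustness, the expectation is positive for every $h\ne h^*$ in $\mathcal H$.

(b) We have $u-v\le r(\beta_p-\beta_n)\le\epsilon v$, so $1-2\epsilon\le\kappa\le1+\epsilon$. If $\kappa\le1$, take $\eta'=(1+\kappa)\eta/2$, for which $2\eta'-1=\varphi(\eta)$. If $\kappa>1$, take $\eta'=(1-s)\eta+s$ with $s=(\kappa-1)/(2\kappa)$, for which $2\eta'-1=\varphi(\eta)/\kappa$. In each case $\eta'$ comes from an admissible triple and takes values in $[0,1]$. So $h^*$ uniquely maximizes $\E{h\,\varphi(\eta)}$ over $\mathcal H$, and the last paragraph of Appendix \ref{app:robust} applies. Finally, if $\beta_p\le\beta_n$, then \eqref{eq:robust} and \eqref{eq:split} give $u-v\ge-2\epsilon v$, that is, $\kappa\ge1-2\epsilon$.
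\end{proof}

\end{document}
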